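# The Price of Serving Many Devices From One Pruned and Quantized Model: A High-Resolution Separation Theorem for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common way to serve Internet of Things (IoT) devices of different sizes is to broadcast one quantized model and let each device prune or truncate it. We determine what this nesting costs for quadratic losses with Gaussian optimal weights and an independent random Hessian, known to the server but not to the devices. The Hessian may have any law whose fourth-moment condition number is bounded. For one device class, keeping the Hessian at the server is known to cost nothing at high resolution. We prove that this fails for nested models. At high resolution and in large dimension, as the number of precision levels grows, the least excess size per weight converges to a rate–distortion value of the Hessian itself. In this limit, it is optimal to transmit a lossy description of the Hessian and make no further use of it. Our lower bound is nonasymptotic, is free of the dimension, and holds for every encoder. We also characterize when the server's knowledge of the Hessian becomes worthless in this limit. For a linear layer with $N$ outputs fitted to $m$ Gaussian samples, with $m$ exceeding the input dimension by a constant factor, this happens exactly when $N\le m$.**

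***Index Terms*—Federated learning (FL), heterogeneous devices, model pruning, quantization, successive refinement.**

## I. Introduction

The devices in a federated learning (FL) system differ widely in memory and bandwidth, and preparing a separate model for each is expensive. In the GWEP method of Prakash *et al.* [1], the server broadcasts one quantized model and the clients prune it by magnitude. One motive for this design is that each device can choose its own pruning level. The analysis in [1] bounds the error floor for a single level and leaves unequal levels open. The same design, in which small models are cut out of a large one, underlies nested federated submodels [2], [3] and any-precision quantization [4], [5].

Good compressors also exploit the curvature of the loss, by steering their errors into flat directions of the Hessian [6], [7]. In FL, the global Hessian depends on everybody's data, so a device does not know it. We ask how many more bits a device needs when its model is cut out of a common one than when it is prepared for that device alone.

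Two known results suggest that the answer is zero. At high resolution, a single model loses nothing when only the encoder knows the Hessian [8], [9]. When the decoder also knows it, Gaussian weights can be nested at no cost [10], [11].

We show that these two benefits cannot be had together. A finer model reveals the error of a coarser one. If that error was shaped by the Hessian, the finer model carries information about the Hessian and must pay for it. Our contributions are as follows. All concern quadratic losses and Gaussian weights under Assumptions 1–3.

1) We prove a separation theorem for an arbitrary law of the Hessian. At high resolution, in large dimension, and with many levels, the price of nesting equals a quantity $\Pi$, the least total cost of describing the Hessian and then quantizing for the description (Theorem 1 and Corollary 1).
2) We give a necessary and sufficient condition for the best description to be empty. When it holds with a margin, the gain from curvature that survives $K$ widely separated levels is of order $1/K$ (Theorem 2).
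3) We evaluate $\Pi$ for any spectrum with a uniformly random eigenbasis, when the number of outputs is at most the effective rank (Corollary 2). For Gaussian inputs, we obtain a closed form with a sharp threshold (Theorem 3).
4) For a two-eigenvalue family with few outputs, we determine the limiting price of any number of widely separated levels to within one bit per weight. It is unbounded over the family already for two levels (Theorem 4).

Section II gives preliminaries, Section III the system model, and Section IV the coding scheme. Section V states the main results and Section VI evaluates them. Section VII discusses related work and Section VIII concludes. Proofs are in the appendices, and Table I lists the notation. Logarithms are natural unless bits are mentioned.

**TABLE I. Main Notation**

| Notation | Definition |
|---|---|
| $d,\ N,\ n=Nd$ | Numbers of inputs, outputs, and weights |
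| $w,\ \Sigma$ | Optimal weights and curvature matrix |
| $\tau(X)$ | $d^{-1}\mathbb E\operatorname{tr}X$, so $\tau(\ln X)=d^{-1}\mathbb E\ln\det X$ |
| $D_j,\ R_j$ | Loss target and size per weight of class $j$ |
| $\mathcal E$ | Price of nesting |
| $\Pi,\ \Delta$ | Costs of describing and of ignoring $\Sigma$ |
| $\mathrm{Ent},\ I(\cdot\,;\cdot)$ | Shannon entropy and mutual information |

## II. Preliminaries

### A. Loss and Curvature

A model is a matrix $x\in\mathbb R^{d\times N}$, and its excess global loss is

$$f(x)-f^*=\|x-w\|_\Sigma^2:=\operatorname{tr}\big((x-w)^\top\Sigma(x-w)\big),\qquad\Sigma\succ0 .$$

This is exact for a linear layer fitted by least squares, where $\Sigma$ is the second-moment matrix of the pooled inputs. The case $N=1$ covers any strictly convex quadratic loss. We refer to $\Sigma$ as the Hessian.

### B. Variational Inequality

We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\ln\mathbb E_Qe^g$. If $X$ has density $p$, it gives, for every conditional density $p'$,

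$$I(X;Y)\ge\mathbb E\ln\frac{p'(X\mid Y)}{p(X)}. \tag{1}$$

Equality holds for the true conditional density.

### C. Channel Simulation

We also use the conditional strong functional representation lemma [12]. Let $(X,Y,U)$ take values in Polish spaces, with $\iota=I(X;Y\mid U)<\infty$. Their joint law can be realized using a variable $\omega$ independent of $(X,U)$ and an integer $J$ determined by $(X,U,\omega)$, such that $Y$ is determined by $(J,U,\omega)$ and

$$\mathrm{Ent}(J\mid U,\omega)\le\iota+\ln(1+\iota)+4. \tag{2}$$

## III. System Model

A server knows $(w,\Sigma)$. There are $K$ device classes, which know only the law of this pair and have loss targets $D_1>\dots>D_K>0$. All parties share randomness $\omega$ independent of $(w,\Sigma)$.

*Definition 1:* A *nested code* consists of countably valued messages $M_1,\dots,M_K$ and models $x_1,\dots,x_K$ with the following properties.

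1) $M_K$ is a function of $(w,\Sigma,\omega)$.
2) $M_j$ is a function of $(M_{j+1},\omega)$ for $j<K$.
3) $x_j$ is a function of $(M_j,\omega)$, and $\mathbb E\|x_j-w\|_\Sigma^2\le nD_j$.

The size of class $j$ is $R_j=\mathrm{Ent}(M_j\mid\omega)/n$, which we take to be finite. It is a lower bound on the storage per weight of any fixed-length or prefix-free representation.

*Example 1:* Let $M_K$ be a quantized model, and let $M_j$ keep its $k_j$ entries of largest magnitude, where $k_1\le k_2\le\cdots$ and ties are broken by index. This is the architecture of [1] with unequal pruning levels.

*Example 2:* Let $M_j$ consist of the leading bit planes of $M_K$, as in [4].

In both examples the server may choose $M_K$ by any procedure. Retraining on a device's own data is outside the model.

We measure sizes against the Shannon lower bound for a decoder that knows $\Sigma$:

$$R^\circ(D)=\tfrac12\ln(1/D)+\tfrac12\tau(\ln\Sigma),\qquad\rho_j=R_j-R^\circ(D_j).$$

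The *price of nesting* is

$$\mathcal E=\inf_{\text{nested codes}}\ \max_{j\le K}\rho_j .$$

Theorem 1(a) justifies the name: at high resolution and in large dimension, a model prepared for one class has vanishing excess.

## IV. Nested Compression With a Described Hessian

For positive definite matrices, define the log-determinant loss

$$\ell(\Sigma,S)=\frac1{2d}\Big[\operatorname{tr}(S^{-1}\Sigma)-\ln\det(S^{-1}\Sigma)-d\Big]\ge0 .$$

It measures the extra size caused by quantizing for $S$ when the Hessian is $\Sigma$. Put

$$\Pi=\inf_S\Big\{\frac1nI(\Sigma;S)+\mathbb E\,\ell(\Sigma,S)\Big\},\qquad\Delta=\mathbb E\,\ell(\Sigma,\mathbb E\Sigma). \tag{3}$$

The infimum is over random positive definite $S$ jointly distributed with $\Sigma$. Thus $\Pi$ depends on neither $K$ nor the targets. A constant $S$ shows that $\Pi\le\Delta$.

**Algorithm 1: Describe, Then Refine**

*Parameters:* A channel from $\Sigma$ to $S$ with $\mathbb E[\Sigma\mid S]=S$, and $D_{K+1}=0$.

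*Target law:* Given $(w,\Sigma,S)$, the matrices $\xi_1,\dots,\xi_K$ are independent, $\xi_l$ has independent $\mathcal N(0,(D_l-D_{l+1})S^{-1})$ columns, and

$$x_j=w+\sum_{l\ge j}\xi_l. \tag{4}$$

*Server:*
1. Use (2) to produce an index $J_0$ that conveys $S$.
2. For $j=1,\dots,K$, use (2) to produce an index $J_j$ that conveys $x_j$ given $(S,x_1,\dots,x_{j-1})$.
3. Broadcast $(J_0,\dots,J_K)$.

*Device of class $j$:* Keep $M_j=(J_0,\dots,J_j)$ and reconstruct $x_j$.

*Explicit Description:* The Hessian is used only in step 1. All later errors are shaped by $S$, which the devices already hold.

*Implicit Shaping:* For comparison, we also consider a variant that sends no $S$. It replaces $S^{-1}$ in the law of $\xi_l$ by a positive definite function $A_l$ of $\Sigma$. We require $\tau(A_l\Sigma)=1$, $\tau(A_l)\le\tau(\Sigma^{-1})$, and integrable $\ln\det A_l$.

These schemes identify the fundamental limit. We do not claim that they are computationally efficient or that their models are sparse.

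## V. Analysis of the Price of Nesting

The following assumptions hold throughout.

*Assumption 1:* The entries of $w$ are independent standard Gaussians, independent of $\Sigma$.

*Assumption 2:* The fourth-moment condition number $\kappa=\big(\tau(\Sigma^4)\tau(\Sigma^{-4})\big)^{1/4}$ is finite.

*Assumption 3:* The ratio $q=\max_{j<K}D_{j+1}/D_j$ is at most $1/4$, so the benchmarks $R^\circ(D_j)$ are at least one bit apart.

Jensen's inequality gives $\kappa\ge1$ and

$$0\le\Pi\le\Delta\le\tfrac12\ln\big(\tau(\Sigma)\tau(\Sigma^{-1})\big)\le\tfrac12\ln\kappa. \tag{5}$$

For a nested code, write

$$V_j=(M_j,\omega),\qquad t_j=I(\Sigma;V_j)/n,\qquad\delta_j=t_{j+1}-t_j .$$

Whatever a message reveals about the Hessian is paid for in full.

*Lemma 1 (Cost of Revealed Curvature):* We have $0\le t_1\le\dots\le t_K$ and $t_j\le\rho_j$.

The next lemma is the main step. If level $j+1$ reveals little new information about $\Sigma$, then $x_j$ must also be accurate for other Hessians that are plausible at level $j+1$. It is then accurate for their average, which costs more.

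*Lemma 2 (Replica Inequality):* Fix $j<K$ and an integer $r\ge1$. Put $\Sigma_0=\Sigma$. Given $V_{j+1}$, draw $\Sigma_1,\dots,\Sigma_r$ from the conditional law of $\Sigma$, independently of each other and of $(w,\Sigma)$. Every convex combination $T$ of $\Sigma_0,\dots,\Sigma_r$ with fixed weights satisfies

$$\tfrac12\tau(\ln T)-\tfrac12\tau(\ln\Sigma)\le\rho_j-t_j+r\delta_j+2\sqrt{\kappa q}. \tag{6}$$

The average of the replicas can serve as the description in (3). Let

$$\Psi(t)=\inf\{\mathbb E\,\ell(\Sigma,S):I(\Sigma;S)\le nt\},$$

so that $\Pi=\inf_{t\ge0}(t+\Psi(t))$.

*Lemma 3 (Extracting a Description):* If $\delta_j\le\frac12\ln\kappa$, then

$$t_{j+1}+\Psi(t_{j+1})\le\rho_j+3\kappa\sqrt{\delta_j}+2\sqrt{\kappa q}. \tag{7}$$

*Proof:* Lemmas 1–3 are proved in Appendix A. ∎

The upper bounds involve the remainders

$$\zeta_0=\tfrac12D_1\tau(\Sigma^{-1}),\qquad\zeta=\zeta_0+\frac{K+1}{n}\Big[4+\ln\big(1+n(R^\circ(D_K)+\zeta_0+\kappa)\big)\Big].$$

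*Lemma 4 (Achievable Sizes):* Algorithm 1 gives $\mathcal E\le\Pi+\zeta$. For implicit shaping, let $\bar A_j=D_j^{-1}\sum_{l\ge j}(D_l-D_{l+1})A_l$ and

$$b_j=-\tfrac12\tau(\ln\bar A_j)-\tfrac12\tau(\ln\Sigma)+\tfrac12\sum_{l<j}\big[\ln\tau(A_l)-\tau(\ln A_l)\big]. \tag{8}$$

If $\max_jb_j\le\kappa$, then $\mathcal E\le\max_jb_j+\zeta$.

*Proof:* See Appendix B. ∎

***Theorem 1 (Separation):*** Under Assumptions 1–3, the following hold for all $d$ and $N$.

(a) If $K=1$, then $0\le\mathcal E\le\zeta$.

(b) If $K\ge2$, then

$$\Pi-3\kappa\sqrt{\frac{\Pi}{K-1}}-2\sqrt{\kappa q}\ \le\ \mathcal E\ \le\ \Pi+\zeta. \tag{9}$$

(c) If $K\ge2$, then $\mathcal E\ge(\Pi-2\sqrt{\kappa q})_+^2/(16\kappa^2)$.

For every integer $1\le s<K$, the lower bounds remain valid with $(K-1,q)$ replaced by $(\lfloor(K-1)/s\rfloor,q^s)$.

***Corollary 1:*** Consider problems with bounded $\kappa$, $\tau(\Sigma)=1$, and $D_j=4^{1-j}D_1$. Suppose that $K\to\infty$, $K=o(n/\ln n)$, and $e^{-n}\le D_1\to0$. Then $\mathcal E-\Pi\to0$.

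*Proof:* Both results are proved in Appendix C. ∎

*Remark 1:* Part (a) restates in our model what is known from [8], [9]. Parts (b) and (c) show that it does not survive nesting, because $\Pi>0$ unless $\Sigma$ is deterministic. Indeed, if $\Pi=0$, there are descriptions with $S\to\Sigma$ in probability and $I(\Sigma;S)\to0$. Lower semicontinuity then gives $I(\Sigma;\Sigma)=0$.

We next determine when $\Pi=\Delta$, that is, when the limiting optimal code ignores the realized Hessian. Both quantities are invariant under $\Sigma\mapsto C^\top\Sigma C$ for fixed invertible $C$, so this question reduces to $\mathbb E\Sigma=I_d$. For $m>0$, consider the condition

$$\mathbb E\exp\Big(-\frac m2\operatorname{tr}(B\Sigma)\Big)\le\det(I_d+B)^{-m/2}\quad\text{for all symmetric }B\succ-I_d. \tag{$L_m$}$$

For integer $m$, equality holds when $\Sigma$ is the second-moment matrix of $m$ standard Gaussian samples. The condition therefore says that $\Sigma$ fluctuates no more than that matrix does.

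***Theorem 2 (When Curvature Is Worthless):*** Let Assumptions 1–3 hold and let $\mathbb E\Sigma=I_d$.

(a) $\Pi=\Delta$ if and only if $(L_N)$ holds. Condition $(L_m)$ for some $m\ge N$ is sufficient, and $N\tau((\Sigma-I_d)^2)\le d+1$ is necessary.

(b) If $(L_m)$ holds for some $m>N$ and $K\ge2$, then

$$\frac{\tau(|\Sigma-I_d|)^2}{8K}-\zeta\ \le\ \Delta-\mathcal E\ \le\ \frac{9\kappa^2}{(1-N/m)(K-1)}+2\sqrt{\kappa q},$$

where $|\cdot|$ is the matrix absolute value.

*Proof:* See Appendix D. ∎

*Remark 2:* These bounds approach their limits only when $K$ is large compared with $\kappa^2$. Section VI-C gives bounds that are informative for two or three classes.

## VI. Performance Evaluation

We evaluate the price analytically in three settings. The proofs are in Appendix E.

### A. Known Spectrum and Unknown Eigenbasis

***Corollary 2:*** Let $\Sigma=U\Lambda U^\top$, where $\Lambda\succ0$ is a fixed diagonal matrix and $U$ is Haar orthogonal. If $N\le\operatorname{tr}\Lambda/\lambda_{\max}(\Lambda)$, then

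$$\Pi=\Delta=\frac12\ln\frac{\operatorname{tr}\Lambda/d}{(\det\Lambda)^{1/d}} .$$

The hypothesis always holds for $N=1$. In that case, whatever the spectrum, nesting removes the entire gain of Hessian-aware compression in the limit of Corollary 1.

### B. Least Squares With Gaussian Inputs

Let $\Sigma=GG^\top/m$, where $G\in\mathbb R^{d\times m}$ is standard Gaussian and $m\ge d+9$. By the tail bounds for Gaussian matrices and their pseudoinverses [13, Sec. 10], $\kappa$ is finite. It stays bounded when $m/d$ is bounded away from one. With $\psi$ the digamma function, put

$$\Delta_k=\frac12\ln\frac k2-\frac1{2d}\sum_{i=0}^{d-1}\psi\Big(\frac{k-i}2\Big),\qquad k>d-1 .$$

***Theorem 3:*** In this setting $\Delta=\Delta_m$, and for every $N$,

$$\Pi=\frac1N\int_0^N\Delta_{\max(k,m)}\,dk. \tag{10}$$

In particular, $\Pi=\Delta$ if and only if $N\le m$.

As $d\to\infty$ with $k/d\to\gamma>1$, we have $\Delta_k\to\frac12[1+(\gamma-1)\ln(1-1/\gamma)]$. Table II evaluates (10) in this limit.

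**TABLE II. Limiting Price for $m=2d$**

| $N/d$ | at most 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| $\Pi$ (bits per weight) | 0.221 | 0.183 | 0.125 | 0.078 |

### C. Few Device Classes

Let $\Sigma=U\Lambda U^\top$ as in Section VI-A, with $d\ge3$ and $\chi=\lambda_{\max}/\lambda_{\min}$. Let $T_r$ be the average of $r+1$ independent copies of $\Sigma$, and put $\Delta^{(r)}=\frac12\tau(\ln T_r)-\frac12\tau(\ln\Sigma)$.

***Theorem 4:*** Under Assumptions 1–3, there is an absolute constant $C$ such that, for all integers $K\ge2$ and $r\ge1$,

$$\mathcal E\ge\Big(1-\Big(\frac r{r+1}\Big)^{K-1}\Big)\Delta^{(r)}-2\sqrt{\kappa q}-C\chi\sqrt{N\Delta/d}. \tag{11}$$

Suppose that half of the eigenvalues equal $1$ and half equal $1/\chi$. Fix $K$ and $\chi$, let $d\to\infty$ with $N=o(d)$, and then let $D_1,q\to0$. Every limit point of $\mathcal E$ lies in

$$\Big[(1-2^{1-K})\ln\cosh\big(\tfrac14\ln\chi\big),\ \ (1-2^{1-K})\tfrac14\ln\chi\Big].$$

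This interval is shorter than one bit. For large $\chi$, each added class halves the remaining gain, to leading order. For $\chi=10^4$, ignoring the Hessian costs $2.82$ bits per weight. The price is between $1.16$ and $1.67$ bits for two classes, and between $1.75$ and $2.50$ bits for three.

## VII. Related Work

Equitz and Cover [10] characterized successive refinability. Lastras and Berger [14] showed that memoryless sources under squared error lose at most half a bit by nesting. Isik *et al.* [15] connected successive refinement with pruning. Babaoglu *et al.* [11] proved that Gaussian weights are refinable under the weighted error of a fixed data matrix. In these works the code may depend on the distortion measure. Theorem 4 shows that no constant bounds the loss when the decoder lacks that measure.

The closest work concerns a single level. Martinian *et al.* [8] studied distortion side information and showed that, for coordinatewise weights at high resolution, only the encoder needs it. Harbuzova *et al.* [9] treated general Hessians and bounded the cost of an uninformed decoder by $0.11$ bit at all rates. Theorem 1 identifies what replaces these conclusions for nested codes.

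On the practical side, Lee *et al.* [16] study a nesting cost in Hessian-guided quantizers and how error feedback contributes to it. Our lower bounds apply to all encoders. Fristrup *et al.* [17] propose a data-free nested quantizer, and Theorem 2 says when ignoring the data loses nothing in the limit.

Several ingredients have earlier sources. Algorithm 1 combines two-stage coding [18], Gaussian refinement, and channel simulation [12]. Locating a small increment of mutual information is familiar from correlation rounding [19]. The exchangeability step in Lemma 3 resembles the leverage-score argument of [20]. Theorem 2(a) applies the classical optimality conditions of rate–distortion theory [21] to (3). Theorem 3 combines the Shannon lower bound with the matrix beta decomposition of Wishart laws [22]. The new step is the converse that turns an arbitrary nested code into a description of the Hessian with an error independent of the dimension.

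## VIII. Conclusion

For quadratic losses with Gaussian weights, we determined the high-resolution, large-dimension cost of cutting many device models out of one broadcast. In this limit, the server benefits from the Hessian only to the extent that it pays to describe it. The exact price for a general Hessian law with a few closely spaced levels remains open, as does the effect of local retraining.

## Appendix A: Proofs of Lemmas 1–3

Suppose that $x$ and $G\succ0$ are functions of a variable $Y$, that $\ln\det G$ is integrable, and that $\mathbb E\|w-x\|_G^2\le nD$. Apply (1) with the density under which the columns of $w-x$ are independent $\mathcal N(0,DG^{-1})$. This gives

$$\frac1nI(w;Y)\ge\tfrac12\ln(1/D)+\tfrac12\tau(\ln G). \tag{12}$$

*Proof of Lemma 1:* Monotonicity follows from data processing. Since $\omega$, $w$, and $\Sigma$ are independent,

$$nR_j\ge I(w,\Sigma;V_j)=nt_j+I(w;V_j,\Sigma). \tag{13}$$

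By (12) with $G=\Sigma$, the last term is at least $nR^\circ(D_j)$. ∎

*Proof of Lemma 2:* We bound $I(w;Y)$ from both sides, where $Y=(V_j,\Sigma_0,\dots,\Sigma_r)$.

*Upper bound.* The variable $V_j$ is a function of $V_{j+1}$, and the replicas are conditionally independent given $V_{j+1}$. Hence

$$\begin{aligned}I(w;\Sigma_1,\dots,\Sigma_r\mid V_j,\Sigma)&\le I(w,\Sigma;\Sigma_1,\dots,\Sigma_r\mid V_j)\\&\le I(V_{j+1};\Sigma_1,\dots,\Sigma_r\mid V_j)\\&\le\sum_{i=1}^rI(V_{j+1};\Sigma_i\mid V_j)=rn\delta_j .\end{aligned}$$

Together with (13), this yields

$$I(w;Y)\le n(R_j-t_j+r\delta_j). \tag{14}$$

*Lower bound.* Write $w-x_j=a+a'$, where $a=x_{j+1}-x_j$ and $a'=w-x_{j+1}$. Since $a$ is a function of $V_{j+1}$, each pair $(a,\Sigma_i)$ has the law of $(a,\Sigma)$. By the triangle inequality,

$$\mathbb E\|a\|_T^2=\mathbb E\|a\|_\Sigma^2\le nD_j(1+\sqrt q)^2 .$$

For $\eta>0$, let $G=(T^{-1}+\eta\Sigma^{-1})^{-1}$, which is a function of $Y$. The identity $\|v\|_G^2=\sup_y\{2\langle y,v\rangle-\|y\|_{G^{-1}}^2\}$ gives

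$$\|a+a'\|_G^2\le\|a\|_T^2+\eta^{-1}\|a'\|_\Sigma^2 .$$

Therefore $\mathbb E\|w-x_j\|_G^2\le nD_j\big((1+\sqrt q)^2+q/\eta\big)$.

Next,

$$\ln\det G=\ln\det T-\ln\det(I_d+\eta\Sigma^{-1}T)\ge\ln\det T-\eta\operatorname{tr}(\Sigma^{-1}T).$$

Convexity gives $\tau(T^2)\le\tau(\Sigma^2)$, so $\tau(\Sigma^{-1}T)\le\kappa$ by Cauchy–Schwarz. Now (12) implies

$$\frac1nI(w;Y)\ge\tfrac12\ln(1/D_j)+\tfrac12\tau(\ln T)-\sqrt q-\frac q{2\eta}-\frac{\eta\kappa}2 .$$

Take $\eta=\sqrt{q/\kappa}$ and compare with (14). Since $\sqrt q+\sqrt{\kappa q}\le2\sqrt{\kappa q}$, we obtain (6). ∎

*Proof of Lemma 3:* Let $S=r^{-1}\sum_{i=1}^r\Sigma_i$. Data processing gives $I(\Sigma;S)\le nt_{j+1}$. Also,

$$\mathbb E\,\ell(\Sigma,S)=\tfrac12\big(\tau(S^{-1}\Sigma)-1\big)+\tfrac12\tau(\ln S)-\tfrac12\tau(\ln\Sigma). \tag{15}$$

Lemma 2 bounds the logarithmic terms. To bound the first term, let $z>0$ be a uniformly chosen eigenvalue of $S^{-1}\Sigma$.

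The matrices $\Sigma_0,\dots,\Sigma_r$ are exchangeable, so $\tau\big((\Sigma+rS)^{-1}\Sigma\big)=1/(r+1)$. This says that $\mathbb E[z/(r+z)]=1/(r+1)$, or equivalently $\mathbb E[(z-1)/(r+z)]=0$. It follows that

$$\mathbb E(z-1)=\mathbb E\frac{(z-1)^2}{r+z}.$$

In particular $\mathbb Ez\ge1$, and so $\mathbb E(z-1)\le\mathbb E(z-1)^2/r\le\mathbb Ez^2/r$. By convexity of $X\mapsto\operatorname{tr}X^{-4}$,

$$\mathbb Ez^2=\tau\big((S^{-1}\Sigma)^2\big)\le\tau(S^{-2}\Sigma^2)\le\sqrt{\tau(S^{-4})\tau(\Sigma^4)}\le\kappa^2 .$$

Substituting in (15) gives, for every $r\ge1$,

$$t_{j+1}+\Psi(t_{j+1})\le\rho_j+(r+1)\delta_j+\frac{\kappa^2}{2r}+2\sqrt{\kappa q}.$$

If $\delta_j=0$, let $r\to\infty$. Otherwise take $r=\lceil\kappa/\sqrt{2\delta_j}\rceil$. The two middle terms then sum to at most $2\delta_j+\kappa\sqrt{2\delta_j}$. Finally, $2\delta_j\le\sqrt{2\ln\kappa}\sqrt{\delta_j}\le\kappa\sqrt{\delta_j}$, which proves (7). ∎

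## Appendix B: Proof of Lemma 4

Let $\iota_j=I(w,\Sigma;S,x_1,\dots,x_j)$, with $S$ constant for implicit shaping. Apply (2) at each step with fresh shared randomness. The chain rule gives

$$nR_j\le\iota_j+(K+1)\big(4+\ln(1+\iota_K)\big).$$

Consequently, $\mathcal E\le b+\zeta$ whenever the targets are met, $b\le\kappa$, and

$$\iota_j/n\le R^\circ(D_j)+b+\zeta_0\quad\text{for all }j. \tag{16}$$

*Algorithm 1.* Replacing $S$ by $S'=\mathbb E[\Sigma\mid S]$ does not increase the mutual information. It lowers the expected loss by $\mathbb E\,\ell(S',S)\ge0$. We may therefore restrict (3) to descriptions that satisfy $\mathbb E[\Sigma\mid S]=S$ and have value at most $\Delta$.

For these, $\tau(S^{-1}\Sigma)=1$, so (4) meets the targets. Jensen's inequality gives $\tau(S^{-1})\le\tau(\Sigma^{-1})$. Given $S$, the increments $\xi_1,\dots,\xi_{j-1}$ are independent of $(w,\Sigma,x_j)$. Hence

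$$\frac{\iota_j}n=\frac{I(\Sigma;S)}n+\tfrac12\tau\big(\ln(I_d+S/D_j)\big)\le\frac{I(\Sigma;S)}n+\tfrac12\ln\frac1{D_j}+\tfrac12\tau(\ln S)+\zeta_0 .$$

By (15), this is (16) with $b=I(\Sigma;S)/n+\mathbb E\,\ell(\Sigma,S)$. Take the infimum over $S$.

*Implicit shaping.* The targets are met because $\tau(A_l\Sigma)=1$. The tuple $(x_1,\dots,x_j)$ is equivalent to $(x_j,\xi_1,\dots,\xi_{j-1})$, whose components are independent Gaussians given $(w,\Sigma)$. Bound the unconditional differential entropy of each component by that of an isotropic Gaussian with the same second moment. This gives

$$\frac{\iota_j}n\le\tfrac12\ln\frac{1+D_j\tau(\bar A_j)}{D_j}-\tfrac12\tau(\ln\bar A_j)+\tfrac12\sum_{l<j}\big[\ln\tau(A_l)-\tau(\ln A_l)\big].$$

Since $\tau(\bar A_j)\le\tau(\Sigma^{-1})$, (16) holds with $b=\max_jb_j$. ∎

We use implicit shaping only with $A_l=\phi(\Sigma)/\tau(\Sigma\phi(\Sigma))$, where $\phi>0$ and $\lambda\phi(\lambda)$ is nondecreasing. The requirement $\tau(A_l)\le\tau(\Sigma^{-1})$ then follows from Chebyshev's association inequality for $1/\lambda$ and $\lambda\phi(\lambda)$.

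## Appendix C: Proofs of Theorem 1 and Corollary 1

For (a), use Lemma 1, and Lemma 4 with $A_1=\Sigma^{-1}$, for which $b_1=0$. The upper bound in (b) is Lemma 4.

For the lower bounds, fix a code and let $\rho=\max_j\rho_j$. By (5), both claims are immediate if $\rho>\Pi$, so assume $\rho\le\Pi$. Lemma 1 gives $\sum_{j<K}\delta_j\le t_K\le\rho$. Some $j$ therefore has $\delta_j\le\rho/(K-1)\le\frac12\ln\kappa$. Lemma 3 at this $j$ yields

$$\Pi\le\rho+3\kappa\sqrt{\frac\rho{K-1}}+2\sqrt{\kappa q}.$$

Using $\rho\le\Pi$ under the root proves (b). Using $\rho\le\kappa\sqrt\rho$ proves (c). The classes $1,1+s,1+2s,\dots$ of a nested code again form a nested code, which proves the last assertion.

For the corollary, take $s=\lceil\log_4K\rceil$. Then $\mathcal E\ge\Pi-O(\sqrt{\ln K/K})$. Also $\tau(\Sigma^{-1})\le\kappa$ and $R^\circ(D_K)\le n/2+K$, so $\zeta=O(D_1+K\ln n/n)\to0$. ∎

## Appendix D: Proof of Theorem 2

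*Part (a).* If $S^{-1}=I_d+B$, then

$$md\,\big[\ell(\Sigma,I_d)-\ell(\Sigma,S)\big]=\frac m2\big[\ln\det(I_d+B)-\operatorname{tr}(B\Sigma)\big].$$

Condition $(L_m)$ says that the exponential of this quantity has mean at most one for each fixed $S$. Apply the Donsker–Varadhan inequality to the joint and product laws of $(\Sigma,S)$. This gives $I(\Sigma;S)\ge md\,(\Delta-\mathbb E\,\ell(\Sigma,S))$, and hence

$$t+\Psi(t)\ge\Delta+(1-N/m)\,t. \tag{17}$$

Thus $\Pi=\Delta$ if $m\ge N$.

Conversely, suppose that $(L_N)$ fails. For some fixed $S_0$, the variable $L=\exp\big(n[\ell(\Sigma,I_d)-\ell(\Sigma,S_0)]\big)$ then has $\mathbb EL\in(1,\infty]$. Given $\Sigma$, let $S=S_0$ with probability $\epsilon L/(1-\epsilon+\epsilon L)$, and let $S=I_d$ otherwise. Bound $I(\Sigma;S)$ by the mean divergence of this law from the fixed law $(\epsilon,1-\epsilon)$. We get

$$I(\Sigma;S)+n\,\mathbb E\,\ell(\Sigma,S)\le n\Delta-\mathbb E\ln(1-\epsilon+\epsilon L).$$

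By monotone convergence, $\epsilon^{-1}\mathbb E\ln(1-\epsilon+\epsilon L)\to\mathbb EL-1>0$ as $\epsilon\downarrow0$. So $\Pi<\Delta$.

Finally, expanding $(L_N)$ to second order at $B=0$ gives $N\operatorname{Var}(\operatorname{tr}B\Sigma)\le2\|B\|_F^2$. Summing over an orthonormal basis of the symmetric matrices gives the necessary condition.

*Part (b), upper bound.* Fix a code, and put $c=1-N/m$ and $g=\Delta-\max_j\rho_j-2\sqrt{\kappa q}$. We may assume $g>0$. Then every $\delta_j\le\Delta$, so Lemma 3 applies.

Let $y_j=g+ct_j$. By (7) and (17), $y_{j+1}\le3\kappa\sqrt{\delta_j}$. Hence

$$y_{j+1}-y_j=c\,\delta_j\ge\frac{c\,y_{j+1}^2}{9\kappa^2}\ge\frac{c\,y_jy_{j+1}}{9\kappa^2}.$$

Divide by $y_jy_{j+1}$ and sum over $j<K$. This gives $1/g\ge1/y_1\ge c(K-1)/(9\kappa^2)$, as required.

*Part (b), lower bound.* Put $X=\Sigma-I_d$, $\epsilon=1/(2K)$, $A=(I_d+\epsilon X)^{-1}$, and $u=\tau(X^2A)$. Since $\tau(X)=0$,

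$$\tau(A)=1+\epsilon^2u,\qquad\tau(A\Sigma)=1-\epsilon(1-\epsilon)u,\qquad\tau(\ln A)\ge0 .$$

Take $A_l=A/\tau(A\Sigma)$ for all $l$. Since $\Delta=-\frac12\tau(\ln\Sigma)$, (8) gives

$$b_j\le\Delta-\tfrac12\epsilon(1-\epsilon)u+\tfrac12(K-1)\epsilon^2u=\Delta-\frac u{8K}.$$

By Cauchy–Schwarz, $\tau(|X|)^2\le u\,\tau(A^{-1})=u$. Lemma 4 completes the proof. ∎

## Appendix E: Proofs for Section VI

*Proof of Corollary 2:* Scale so that $\operatorname{tr}\Lambda=d$. The diagonal entries of $(N/d)\Lambda$ lie in $[0,1]$ and sum to $N$. So $\Lambda$ is a convex combination of matrices $(d/N)P'$, with $P'$ a coordinate projection of rank $N$.

Let $G\in\mathbb R^{d\times N}$ be standard Gaussian, and let $P$ project onto its range. Then $P$ is a uniformly random projection of rank $N$, and rotational invariance gives $\mathbb E[GG^\top/N\mid P]=(d/N)P$. Apply Jensen's inequality twice to the convex function $\varphi(X)=\exp(-\frac N2\operatorname{tr}BX)$:

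$$\mathbb E\varphi(\Sigma)\le\mathbb E\varphi\big((d/N)P\big)\le\mathbb E\varphi(GG^\top/N)=\det(I_d+B)^{-N/2}.$$

This is $(L_N)$, so Theorem 2(a) applies. ∎

*Proof of Theorem 3:* With respect to the measure $(\det\Sigma)^{-(d+1)/2}d\Sigma$, the Wishart law with $k$ degrees of freedom and mean $S$ has density [22]

$$p_{k,S}(\Sigma)=C_k^{-1}e^{-kd\,\ell(\Sigma,S)},\qquad C_k=(2e/k)^{kd/2}\,\Gamma_d(k/2),$$

where $\Gamma_d$ is the multivariate gamma function. Differentiating in $k$ shows that $\Delta_k=-d^{-1}\partial_k\ln C_k$ is the mean of $\ell$ under this law. In particular $\Delta=\Delta_m$. Since $\ln C_k$ is strictly convex, $\Delta_k$ is strictly decreasing.

Condition $(L_m)$ holds with equality, so Theorem 2(a) settles $N\le m$.

Let $N>m$. For any $S$ with finite expected loss, (1) with $p'=p_{N,S}$ gives

$$I(\Sigma;S)+Nd\,\mathbb E\,\ell(\Sigma,S)\ge md\,\Delta_m+\ln\frac{C_m}{C_N}=d\int_0^N\Delta_{\max(k,m)}\,dk .$$

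Equality holds if $\Sigma$ has conditional density $p_{N,S}$ given $S$. It remains to construct such a coupling.

Let $G'\in\mathbb R^{d\times N}$ be standard Gaussian, with polar decomposition $G'=W^{1/2}Q$. The factors $W=G'G'^\top$ and $Q$ are independent. Let $Q_1$ consist of the first $m$ columns of $Q$, and put $Y=Q_1Q_1^\top$, which is positive definite almost surely. Then $W^{1/2}YW^{1/2}$ has the law of $m\Sigma$.

The matrix $Y^{1/2}WY^{1/2}$ has the same eigenvalues. Both matrices have laws invariant under orthogonal conjugation, so their laws agree. We may thus take $\Sigma=Y^{1/2}WY^{1/2}/m$ and $S=(N/m)Y$. Given $S$, this $\Sigma$ has density $p_{N,S}$. This proves (10), and strict monotonicity of $\Delta_k$ gives the threshold. ∎

*Proof of Theorem 4:* Fix a code and let $\rho=\max_j\rho_j$. Concavity of $\ln\det$ gives $0\le\Delta^{(r)}\le\Delta$, so we may assume $\rho\le\Delta$.

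*Comparison with independent copies.* In Lemma 2, the divergence of the law of $(\Sigma_0,\dots,\Sigma_r)$ from the product of its marginals is

$$\sum_{i=1}^rI(\Sigma_i;\Sigma_0,\dots,\Sigma_{i-1})\le rnt_{j+1}\le rNd\,\Delta .$$

Consider

$$F=\frac1{2d}\ln\det\Big(\frac1{r+1}\sum_{i=0}^rU_i\Lambda U_i^\top\Big).$$

On $SO(d)^{r+1}$ with the Frobenius metric, $F$ has Lipschitz constant at most $L=\chi/\sqrt{d(r+1)}$. Under product Haar measure, an $L$-Lipschitz function is sub-Gaussian with variance proxy $C'L^2/d$, where $C'$ is absolute [23, Thm. 5.17]. Restricting $U$ to $SO(d)$ does not change the law of $\Sigma$.

By the Donsker–Varadhan inequality, the means of $F$ under the replica law and the product law therefore differ by at most $C\chi\sqrt{N\Delta/d}$.

*Recursion.* Put $\beta=\Delta^{(r)}-2\sqrt{\kappa q}-C\chi\sqrt{N\Delta/d}$ and $g=\beta-\rho$. Lemma 2 with equal weights gives $g+t_j\le r\delta_j$, that is,

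$$g+t_{j+1}\ge(1+1/r)(g+t_j).$$

Since $t_1\ge0$ and $t_K\le\rho$, we get $\beta\ge(1+1/r)^{K-1}(\beta-\rho)$. This implies (11).

*Two eigenvalues, lower bound.* Take $r=1$. The average of two independent uniformly random projections of rank $d/2$ has a limiting arcsine spectrum on $[0,1]$ [24]. So $T_1$ has a limiting arcsine spectrum on $[1/\chi,1]$, whose mean logarithm is $2\ln\big((1+\chi^{-1/2})/2\big)$. Hence $\Delta^{(1)}\to\ln\cosh(\frac14\ln\chi)$.

*Two eigenvalues, upper bound.* Take $A_l=\Sigma^{-\theta_l}/\tau(\Sigma^{1-\theta_l})$ with $\theta_l=2^{l-K}$. For every real $\theta$,

$$\tfrac12\big[\ln\tau(\Sigma^\theta)-\tau(\ln\Sigma^\theta)\big]=\tfrac12\ln\cosh\big(\tfrac\theta2\ln\chi\big)\le\tfrac{|\theta|}4\ln\chi .$$

Since $\bar A_j\succeq(1-q)A_j$ and $q\le1/4$, (8) gives

$$b_j\le q+\Big(1-\theta_j+\sum_{l<j}\theta_l\Big)\tfrac14\ln\chi=q+(1-2^{1-K})\tfrac14\ln\chi .$$

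This is at most $\kappa$ because $\chi\le\sqrt2\,\kappa$. Lemma 4 completes the proof. ∎
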